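# On the Number of Passes Needed for Uniform Sparse Reconstruction from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the $M$-sparse vectors in $\mathbb R^D$ whose non-zero entries have modulus between 1 and 2, measured by an $N\times D$ Gaussian matrix $\Phi$. One application of $\Phi^*$ finds the support of a *fixed* such vector with high probability when $N\ge CM\log D$. We determine how many measurements are needed to find the supports of *all* of them with $t$ applications of $\Phi^*$ ("passes"). The method accesses $\Phi$ only through products. It may compute without restriction and may apply $\Phi$ itself up to $D^{1/40}$ times between passes, so least squares steps are free. For large $M$, $D\ge M^{100}$ and $t^{2t-1}\le M$, the answer is, up to absolute constants,
$$\frac1t\,M^{1+\frac1{2t-1}}\log D .$$
A stagewise thresholding algorithm attains this bound. In the same range of $D$, if $N$ is a large constant multiple of $M\log D$, then $(\frac12+o(1))\log M/\log\log M$ passes are necessary and sufficient. The upper bound extends, with additional logarithmic factors, to random samples of trigonometric polynomials.

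**Key Words:** greedy algorithms, thresholding, uniform recovery, matrix-vector complexity, Gaussian matrices, compressed sensing.

**AMS Subject classification:** 94A20, 68Q17, 60B20.

## 1 Introduction

A greedy method reconstructs an $M$-sparse vector $c\in\mathbb R^D$ from $y=\Phi c\in\mathbb R^N$ by alternating between two operations. It correlates a residual with all $D$ columns of $\Phi$, and it solves a small problem involving the columns selected so far. We call the first operation a *pass*. When $D$ is large, the passes dominate the running time.

Thresholding makes a single pass. For a fixed signal of bounded dynamic range it needs only $\mathcal O(M\log D)$ random measurements [9, 14]. Rauhut [13] showed that this guarantee cannot be made uniform: with random Fourier samples, thresholding needs at least of order $M^2$ of them to recover all sparse signals. On the other hand, several iterative greedy methods do recover all sparse signals from a nearly linear number of measurements [5, 10, 11, 16]. For bounded dynamic range, the best of these guarantees use $\mathcal O(\log M)$ passes.

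This leaves open whether the obstruction in [13] belongs to one selection rule or to all fast methods. Could a better algorithm be uniform with $\mathcal O(M\log D)$ measurements and two passes, or ten?

For Gaussian matrices and polynomially large $D$ we show that it cannot, and we find the whole trade-off. For dynamic range at most 2 and $t^{2t-1}\le M$, uniform recovery in $t$ passes requires
$$N\asymp \frac1t\,M^{1+\frac1{2t-1}}\log D \tag{1.1}$$
measurements, and this many suffice. The exponents for $t=1,2,3,\dots$ are $2,\frac43,\frac65,\dots$. As $t$ runs through its range, (1.1) decreases from $M^2\log D$ to about $M\log D$.

The lower bound holds for every method that accesses $\Phi$ through products as described in Section 2, whatever its selection rule and computing power. The data are noiseless, and the method is only asked for a long list containing the support. The upper bound improves on the usual restricted isometry analysis, which gives the exponent $1+1/t$.

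## 2 Notation and Previous Results

The columns of $\Phi$ are $\phi_k$, and $\Phi_B$ is the submatrix with columns in $B$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. The letter $C$ denotes absolute constants that may change from line to line.

The restricted isometry constant is $\delta_k=\max_{|B|\le k}\|\Phi_B^*\Phi_B-I\|$. A *Gaussian* matrix has independent $\mathcal N(0,1/N)$ entries, and a *standard* Gaussian matrix has independent $\mathcal N(0,1)$ entries. For $R\ge1$ let
$$\Sigma(M,R)=\{c:\ |\operatorname{supp}c|\le M,\ \ 1\le|c_k|\le R\ \text{ for } k\in\operatorname{supp}c\}.$$

Put $K=\lfloor D^{1/40}\rfloor$. A **$t$-pass method** receives $y$, knows all parameters, and accesses $\Phi$ as follows.

- It requests $\Phi^*u$ for at most $t$ vectors $u$ of its choice.
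- Before the first pass, between consecutive passes and after the last pass, it requests $\Phi z$ for at most $K$ vectors $z$ of its choice.
- It returns a list of at most $K$ indices.

Every choice may be an arbitrary Borel function of $y$, the earlier answers and independent random coins. The method *succeeds* on $c$ if its list contains $\operatorname{supp}c$.

A product with a coordinate vector returns a column. Thus the method can solve least squares problems on selected columns at no cost. If $D\ge M^{100}$, the definition covers $t$ iterations of orthogonal matching pursuit (OMP), regularized OMP, CoSaMP, subspace pursuit and hard thresholding pursuit, counting any initialization as an iteration. It also covers proximal gradient and message passing methods with one product by $\Phi^*$ per iteration, even when their iterates are dense.

Our upper bound uses **stagewise thresholding**, which is stagewise OMP [7] with a fixed threshold.

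1. Set $S_0=\emptyset$.
2. For $s=0,\dots,t-1$, let $r$ be the component of $y$ orthogonal to the columns in $S_s$, and put $S_{s+1}=S_s\cup\{k:|\langle r,\phi_k\rangle|>1/2\}$.
3. Return $S_t$ and the least squares coefficients on $S_t$.

This is a $t$-pass method if it is stopped whenever more than $K$ indices are selected.

Dai and Milenkovic [5] proved that, for small $\delta_{3M}$, each iteration of subspace pursuit reduces the norm of the undetected part of $c$ by a factor $\mathcal O(\delta_{3M})$. Related iteration counts appear in [1, 10]. For Gaussian matrices and fixed $R$, such contraction estimates give uniform recovery in $t$ passes when $N\ge C_RM^{1+1/t}\log D$. For the Fourier case we use the following result [8, Theorem 12.31].

**Theorem 2.1.** *Let $\Gamma\subset\mathbb Z^p$ have $D$ elements, let $x_1,\dots,x_N$ be independent and uniform on $[0,1]^p$, and put $\Phi=N^{-1/2}(e^{2\pi i k\cdot x_j})_{j\le N,\,k\in\Gamma}$. If $0<\delta<1$ and $N\ge C\delta^{-2}s\log^4D$, then $\delta_s\le\delta$ with probability at least $1-D^{-\log^3D}$.*

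Lower bounds for matrix-vector methods go back to Nemirovsky's work on linear equations [12]. Randomized methods are treated in [15] for eigenvectors and in [2] for linear regression. Celentano, Montanari and Wu [3] bound the error of first order methods with coordinatewise nonlinearities. Their signal is independent of the matrix, which in our setting is the case solved by one pass. Chen, Li, Tian and Zhu [4] obtain a quadratic gap between non-uniform and uniform guarantees for $\ell_\infty$-estimation, but their obstruction relies on noise.

Our hard signal is an iterated version of the counterexample in [13], credited there to Vershynin, in which the coefficients are aligned with the correlations to one further column. We also use the classical idea of a chain that can only be uncovered link by link, and truncated likelihood ratios in the spirit of [15].

## 3 Main Results

The first theorem gives a single distribution of signals that defeats all $t$-pass methods.

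**Theorem 3.1.** *There are absolute constants $\kappa>0$ and $M_0$ with the following property. Let $M\ge M_0$, $D\ge M^{100}$, $t\ge1$, $t^{2t-1}\le M$ and $1\le\sigma\le\kappa\log M$. Let $\Phi$ be an $N\times D$ Gaussian matrix with*
$$N\le\frac{\kappa}{t+\sigma}\,M^{1+\frac1{2t-1}}\log D. \tag{3.1}$$
*Then there is a random vector $c\in\Sigma(M,2)$, depending on $\Phi$, on which every $t$-pass method succeeds with probability at most $e^{-\sigma}$.*

In particular, for each deterministic $t$-pass method, with probability at least $1-e^{-\sigma}$ some signal in $\Sigma(M,2)$ is not recovered. The converse needs neither the restriction on $t$ nor a polynomially large $D$.

**Theorem 3.2.** *Let $t\ge1$, $R\ge1$ and $D\ge4M$. Stagewise thresholding with $t$ passes recovers every $c\in\Sigma(M,R)$ exactly, selecting at most $2M$ indices, in the following cases.*

*(a) For a Gaussian matrix, with probability at least $1-1/D$, if*
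$$N\ge CR^2M\Big(1+\frac1tM^{\frac1{2t-1}}\Big)\log D .$$

*(b) For the random Fourier matrix of Theorem 2.1 and complex $c$, with probability at least $1-4MD^{-\log^3D}$, if*
$$N\ge CR^2M^{1+\frac1{2t-1}}\log^4D .$$

Call $(N,t)$ *feasible* if some deterministic $t$-pass method succeeds on all of $\Sigma(M,2)$ with probability at least $1/2$ over the Gaussian matrix.

**Corollary 3.3.** *Let $M$ be sufficiently large and $D\ge M^{100}$.*

*(a) If $t^{2t-1}\le M$, the least feasible $N$ satisfies (1.1) with absolute constants.*

*(b) If $N=\lceil AM\log D\rceil$ for a sufficiently large fixed $A$, the least feasible $t$ is*
$$\Big(\frac12+o(1)\Big)\frac{\log M}{\log\log M}\qquad(M\to\infty).$$

## 4 Proofs

Throughout we write $Q=M^{1/(2t-1)}$. We start with the upper bound, whose proof explains the exponent: after the first pass, each pass gains *two* factors of the isometry constant.

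**Lemma 4.1.** *Suppose that $\delta_k^2\le\eta k$ for all $k\le4M$. Suppose also that, whenever $|B|\le2M$, the $t$ largest squared eigenvalues of $\Phi_B^*\Phi_B-I$ have sum at most $\Delta$. Put $\delta=2\sqrt{\eta M}$. If*
$$\delta R\le\frac1{16},\qquad \mu:=\frac{\delta^2R^2+\Delta}{t}<\frac1{120\,Q},$$
*then stagewise thresholding recovers every $c\in\Sigma(M,R)$ in $t$ passes, and $|S_t|\le2M$.*

**Proof.** Let $G=\Phi^*\Phi$ and $T=\operatorname{supp}c$. Let $c^s$ be the restriction of $c$ to $T\setminus S_s$, and put $\varepsilon_s=\|c^s\|$. Then $\varepsilon_0\le R\sqrt M$, and $c^s$ has at most $\varepsilon_s^2$ non-zero entries.

Assume inductively that $|S_s\cup T|\le2M$. The residual is $\Phi(c^s-z^s)$, where $z^s$ is supported on $S_s$ and, by the normal equations,
$$\|z^s\|\le2\|((G-I)c^s)_{S_s}\|\le2\delta\varepsilon_s. \tag{4.1}$$
Outside $S_s$ the correlations are the entries of $c^s+e^s$, where $e^s=(G-I)(c^s-z^s)$. The restriction of $e^s$ to any $2M$ indices has norm at most $2\delta\varepsilon_s$.

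For $k\in T\setminus S_{s+1}$ we have $|c_k+e^s_k|\le|c_k|/2$. Hence
$$\varepsilon_{s+1}^2\le2|\langle e^s,c^{s+1}\rangle|, \tag{4.2}$$
which gives $\varepsilon_{s+1}\le4\delta\varepsilon_s\le\varepsilon_s/4$. A newly selected $k\notin T$ has $|e^s_k|>1/2$, so there are at most $16\delta^2\varepsilon_s^2\le16^{-s-1}M$ such indices. These numbers sum to less than $M$, which closes the induction.

It remains to show $\varepsilon_t=0$, since least squares on $S_t\supset T$ then returns $c$. Suppose instead that $\varepsilon_t\ge1$. Put $B=S_t\cup T$, $\hat c^s=c^s/\varepsilon_s$ and $q_s=\|((G-I)\hat c^s)_B\|$. For $s<s'$ we have $\langle\hat c^s,\hat c^{s'}\rangle=\varepsilon_{s'}/\varepsilon_s\le4^{s-s'}$. So the matrix $(\hat c^1,\dots,\hat c^t)$ has rank at most $t$ and squared norm at most 2, and therefore
$$\sum_{s=1}^tq_s^2\le2\Delta .$$

Both $c^s$ and $\hat c^{s+1}$ are supported on one set of at most $\varepsilon_s^2$ indices. Thus (4.1) and (4.2) give
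$$\varepsilon_{s+1}\le2|\langle(G-I)c^s,\hat c^{s+1}\rangle|+2\|z^s\|q_{s+1}\le(2\sqrt\eta\,\varepsilon_s+4q_sq_{s+1})\,\varepsilon_s .$$
Since $\varepsilon_1\le4\delta R\sqrt M$, it follows that
$$\sum_{s=1}^{t-1}\frac{\varepsilon_{s+1}}{\varepsilon_s}\le\frac{16}3\delta^2R+8\Delta\le8t\mu .$$
The arithmetic-geometric mean inequality yields $\varepsilon_t\le e(8\mu)^{t-1}\varepsilon_1$. Finally $\varepsilon_1^2\le16t\mu M$, so $\varepsilon_t^2\le(120\mu)^{2t-1}M<1$, a contradiction. ∎

**Proof of Theorem 3.2.** (a) Let $|B|=k\le4M$, and let $s_i$ be the singular values of $\Phi_B$. Let $F_q$ be the Euclidean norm of the $q$ largest of the numbers $|s_i-1|$ (all of them if $q>k$). The estimate
$$\mathbb P\big(\max_i|s_i-1|>\sqrt{k/N}+u\big)\le2e^{-Nu^2/2}$$
from [6] gives $\mathbb EF_q\le4\sqrt{qk/N}$. By Mirsky's inequality, $F_q$ is a 1-Lipschitz function of $\Phi_B$ in the Frobenius norm. Gaussian concentration therefore gives
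$$\mathbb P\big(F_q>\mathbb EF_q+\sqrt{8k\log(D)/N}\big)\le D^{-4k}.$$

Take a union bound over $B$ and $q\in\{1,t\}$. With probability at least $1-1/D$, we have $F_q^2\le Ck(q+\log D)/N$ in all cases. In particular $s_i\le2$, so $|s_i^2-1|\le3|s_i-1|$. We may thus take
$$\eta=C\log(D)/N,\qquad \Delta=CM(t+\log D)/N .$$
If $t>\log D$ then $Q\le e$, so in all cases $Q\le4(1+Q/t)\log D$. The assumption on $N$ now implies the conditions of Lemma 4.1.

(b) Applying Theorem 2.1 for every $s\le4M$ gives $\eta=C\log^4(D)/N$. Use Lemma 4.1 with $\Delta=t\delta^2$. ∎

We turn to Theorem 3.1. We will construct a matrix together with a signal, show that the matrix is almost Gaussian, and then show that the last block of the signal cannot be found.

**Parameters.** Below, $C$ does not depend on $\kappa$. We choose $\kappa$ small and then $M_0$ large. The hypothesis on $t$ means $Q\ge t$. Consequently $Q\to\infty$ and $t=o(\log M)$, uniformly as $M\to\infty$. We may thus assume that $t\le\kappa\log M$, and that $C^t\le M$ for each constant $C$ that occurs.

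A method can ignore additional rows, so we take $N$ to be the integer part of the right side of (3.1). We also rescale so that $\Phi$ is standard Gaussian. Put
$$L=D^{1/30},\qquad n=\lfloor D/M\rfloor,\qquad m=\lfloor M/4\rfloor,\qquad d=t+3 .$$
Then $M\le N\le L$ and $n\ge L^{29}$.

We let the method read the columns in its final list. We also pad it with zero queries, so that the order of the two types of products is fixed. It still makes at most $(t+2)K+t\le L$ products.

Define $\theta>0$ by $M\theta^{4t-2}=8d$, and put $\gamma=(1+\theta^2)^{-1/2}$ and $\lambda=\gamma\theta$. Then $\gamma^2+\lambda^2=1$ and $\lambda^2\le\theta^2\le32/Q$, so $\theta$ is small. By (3.1) and $\log M\le2tQ$,
$$(t+\sigma)\lambda^2N/M\le32\kappa\log D,\qquad\lambda^2\log M\le64t. \tag{4.3}$$
Set
$$\beta_0=\sqrt M,\qquad\beta_j=\sqrt M\,\theta^{2j-1}\ \ (1\le j<t),\qquad\beta_t=\gamma\sqrt M\,\theta^{2t-1},$$
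and $k_j=d\lfloor\beta_j^2/(2d)\rfloor$. Since $\beta_j^2\ge4d$, we have $2\le\beta_j^2/k_j\le3$. Moreover $\sum_jk_j\le3M/4$.

Let $\pi$ be the uniform probability measure on
$$\{a\in\mathbb R^d:\ \|a\|=1,\ \ 0.9\le\sqrt d\,a_i\le1.1\ \text{ for all } i\}.$$
Its density with respect to the uniform probability measure on the sphere is at most $C^d$. Indeed, a standard Gaussian vector lies in $[1,1.1]^d$ with probability at least $C^{-d}$, and its normalization then lies in this set.

**The construction.** Take disjoint sets of labels $I_0,\dots,I_t,S$ of sizes $k_0,\dots,k_t,m$. Split each $I_j$ into $d$ groups of equal size. Choose the following objects independently.

- Unit vectors $v_j\in\mathbb R^{I_j}$, $0\le j\le t$. Each is a combination of the normalized indicators of the $d$ groups, with coefficient vector of law $\pi$.
- Uniform sign vectors $w_1,\dots,w_{t-1}\in\{\pm m^{-1/2}\}^S$.
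- Standard Gaussian matrices $X_S\in\mathbb R^{N\times S}$ and $Z_j\in\mathbb R^{N\times I_j}$.
- Standard Gaussian vectors $r_0,r_1,\xi_1,\dots,\xi_{t-1}\in\mathbb R^N$.

For $1\le j<t$ define
$$f_j=X_Sw_j,\qquad g_j=\gamma f_j-\lambda\xi_j,\qquad r_{j+1}=\lambda f_j+\gamma\xi_j .$$
Then put
$$h_0=\gamma r_0+\lambda r_1,\qquad h_j=\gamma r_j+\lambda g_j\ \ (1\le j<t),\qquad h_t=r_t .$$
Let $X$ be the matrix consisting of $X_S$ and the blocks
$$X_{I_j}=Z_j(I-v_jv_j^*)+h_jv_j^*,$$
so that $Xv_j=h_j$. The signal is
$$c=\frac32\mathbf 1_S+\sqrt M\sum_{j=1}^{t-1}\theta^{2j}w_j+\beta_0v_0-\sum_{j=1}^t\beta_jv_j. \tag{4.4}$$

Finally, give each label its own *cell* of $n$ indices in $\{1,\dots,D\}$, the cells being disjoint. Place the column and the coefficient of each label at an independent uniform position in its cell. All other columns are independent standard Gaussian vectors with coefficient zero. Call the resulting matrix $\widetilde\Phi$.

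The images under $X$ of $v_0,v_1,w_1,v_2,\dots,w_{t-1},v_t$ form a chain with $2t-1$ links, each of correlation about $\lambda$. The coefficients in (4.4) make this chain cancel in the measurements.

**Lemma 4.2.** *We have $c\in\Sigma(M,2)$ and*
$$y=\widetilde\Phi c=\tfrac32X_S\mathbf 1_S+\gamma\sqrt M\,r_0. \tag{4.5}$$

**Proof.** There are at most $M$ labels. On $I_j$ the moduli of the entries lie in $[0.9\sqrt2,\,1.1\sqrt3]\subset[1,2]$. On $S$ the entries differ from $3/2$ by at most $C\theta^2\le1/2$.

Since $f_j=\gamma g_j+\lambda r_{j+1}$, we have $h_j-\theta f_j=\gamma(r_j-\theta^2r_{j+1})$. Hence
$$\sum_{j=1}^{t-1}\theta^{2j-1}(h_j-\theta f_j)+\gamma\theta^{2t-1}h_t=\lambda r_1=h_0-\gamma r_0,$$
which gives (4.5). ∎

**Lemma 4.3.** *The total variation distance between $\widetilde\Phi$ and a standard Gaussian matrix is at most $2M^{-4}$.*

**Proof.** Put $\zeta^2=10\log(M)/m$. By Hoeffding's inequality, with probability at least $1-M^{-4}$ we have $|\langle w_i,w_j\rangle|\le\zeta$ for all $i\ne j$. Fix such vectors $w_j$, and fix the $v_j$. The rows of $X$ are then independent centered Gaussian vectors. Write their covariance as $I+\Theta$.

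With $w_0=0$, we have
$$h_j=X_S\omega_j+h_j', \tag{4.6}$$
where
$$\omega_0=0,\qquad \omega_j=\gamma\lambda(w_{j-1}+w_j)\ \ (1\le j<t),\qquad \omega_t=\lambda w_{t-1}.$$
Here $h_j'$ is independent of $X_S$ and has independent centered Gaussian entries of a common variance at most 1.

Let $I+\Psi$ be the covariance of a row of $(h_0,\dots,h_t)$. If the $w_j$ were orthonormal, all the $r_j$ and $g_j$ would be independent standard Gaussian vectors. In that case $\Psi$ would vanish except for $\Psi_{01}=\Psi_{10}\in[0,\lambda]$. By (4.6), the actual entries differ from these values by at most $4\lambda^2\zeta$, and only when both indices are positive.

The blocks of $\Theta$ are
$$\Theta_{S,S}=0,\qquad\Theta_{S,I_j}=\omega_jv_j^*,\qquad\Theta_{I_i,I_j}=\Psi_{ij}v_iv_j^* .$$
Since $t\zeta\le1$, we get $\|\Theta\|\le2\lambda\sqrt{1+t\zeta}+\lambda+4t\lambda^2\zeta\le1/2$.

Order the labels so that $I_1,\dots,I_t$ come first, then $I_0$, then $S$. Put $s_i=\sum_{i'\le i}\Theta_{ii'}^2$. For labels in these three parts, $s_i$ is at most
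$$\frac{Ct\lambda^4\zeta^2}{d},\qquad\frac{C\lambda^2}{k_0},\qquad\frac{4t\lambda^2}{m},$$
respectively. By (4.3), in all cases $s_i\le Ct\lambda^2/M$. Thus $s_i\le C/M$ and $Ns_i\le C\kappa\log D$.

Given the preceding columns, column $i$ of $X$ has law $\mathcal N(x,(1+\alpha)I_N)$. Its conditional mean $x$ has law $\mathcal N(0,\nu^2I_N)$ with $\nu^2\le2s_i$, and $\alpha=\Theta_{ii}-\nu^2$ satisfies $\alpha^2\le Cs_i$. The density of this conditional law with respect to $\mathcal N(0,I_N)$ has second moment
$$(1-\alpha^2)^{-N/2}\exp\big(\|x\|^2/(1-\alpha)\big).$$
The expectation of this quantity over $x$ is at most $e^{CNs_i}\le D^{1/2}$, provided $\kappa$ is small.

The conditional density of the whole cell is the average of this density over its $n$ columns. Under the standard Gaussian law, that is an average of $n$ independent variables of mean one. By the Cauchy–Schwarz inequality, the expected total variation distance of the cell from a Gaussian cell is at most $(D^{1/2}/n)^{1/2}\le D^{-1/5}$. Inserting the columns of $X$ one at a time, in the chosen order, therefore changes the law of the matrix by at most $MD^{-1/5}\le M^{-4}$. ∎

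The next lemma says that a block representing a known vector $h$ cannot be detected unless the passes correlate strongly with $h$. The *transcript* of a procedure is its sequence of queries and answers.

**Lemma 4.4.** *Let $J_1,\dots,J_n:\mathbb R^d\to\mathbb R^{D'}$ be linear isometries with mutually orthogonal ranges. Let $b$ be uniform on $\{1,\dots,n\}$, let $a$ have law $\pi$, and let $Z$ be an $N\times D'$ standard Gaussian matrix, all independent. Put $v=J_ba$. For a fixed $h\in\mathbb R^N$ with $\|h\|\le L$, put*
$$Z^h=Z(I-vv^*)+hv^* .$$
*Consider a deterministic adaptive procedure making at most $L$ products in a fixed order of types, at most $t$ of them with the adjoint. Let $U$ be the span of its adjoint queries. Then the total variation distance between its transcripts on $Z$ and on $Z^h$ is at most*
$$C/L+\mathbb P\big(\|P_Uh\|^2>\tfrac12\log L\big),$$
*where the probability refers to the run on $Z$.*

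The proof is given in Section 5.

**Proof of Theorem 3.1.** For $0\le j\le t+1$, let $\Phi^{(j)}$ be the matrix in which only $X_S$ and $X_{I_0},\dots,X_{I_{j-1}}$ are inserted, all other columns being independent standard Gaussian vectors. Thus $\Phi^{(t+1)}=\widetilde\Phi$. Let $\mathbb P_j$ describe the run of the method on $\Phi^{(j)}$, always with the right side of (4.5) as input.

Identify each cell with $\mathbb Z_n$. Write the position of a label $i\in I_j$ as $o_i+b_j$, with independent uniform offsets $o_i$ and shifts $b_j$. Given the offsets, the $n$ values of $b_j$ give $n$ disjoint copies of $I_j$. The normalized group indicators of these copies define isometries $J_b$ as in Lemma 4.4.

Let $\mathcal D$ consist of the coins of the method, the offsets, $X_S$, $r_0$, $r_1$, and all $w_i$ and $\xi_i$. These data determine the input and every $h_j$. Let $\mathcal T_j$ be the transcript up to just before pass $j+1$, with $\mathcal T_t$ the complete transcript. Let $\rho_j$ be the total variation distance between the laws of $(\mathcal D,\mathcal T_j)$ under $\mathbb P_j$ and $\mathbb P_{j+1}$. Finally, let $U_j$ be the span of the first $j$ adjoint queries, and put
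$$\mathcal A_j=\{\|P_{U_j}h_j\|^2>\tfrac12\log L\}.$$

Condition on $\mathcal D$ and on all columns outside the cells of $I_j$. The remaining submatrix is distributed as $Z$ under $\mathbb P_j$ and as $Z^{h_j}$ under $\mathbb P_{j+1}$. Also $\mathbb P(\|h_j\|>L)\le2N/L^2\le2/L$. Lemma 4.4 therefore gives
$$\rho_j\le C/L+\mathbb P_j(\mathcal A_j).$$
The event $\mathcal A_0$ is empty. For $j\ge1$, the event $\mathcal A_j$ is determined by $(\mathcal D,\mathcal T_{j-1})$, because the $j$-th adjoint query is chosen before its answer is seen. Hence
$$\rho_0\le C/L,\qquad\rho_j\le\rho_{j-1}+C/L+\mathbb P_{j-1}(\mathcal A_j). \tag{4.7}$$

To bound the last term, recall that a standard Gaussian or uniform $\pm1$ vector $x$ satisfies
$$\mathbb E\exp\big(\|Bx\|^2/(4\|B\|^2)\big)\le2^{t/2}$$
for every non-zero matrix $B$ of rank at most $t$. This follows by writing $e^{\|z\|^2/2}=\mathbb Ee^{\langle g,z\rangle}$ with $g$ standard Gaussian and integrating over $x$ first. Consequently
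$$\mathbb P\big(\|Bx\|^2>16(t+\sigma)\|B\|^2\big)\le e^{-3(t+\sigma)}. \tag{4.8}$$

The vectors $\omega_j$ and $h_j'$ in (4.6) depend only on $w_{j-1},w_j,\xi_{j-1},\xi_j$, as far as these are defined, and on $r_1$ if $j=1$. None of these variables enters $\Phi^{(j-1)}$ or the input. Under $\mathbb P_{j-1}$ they are therefore independent of $(U_j,X_S)$. Moreover, $\|X_S\|\le3\sqrt N$ with probability at least $1-e^{-N/2}$.

Apply (4.8) to $h_j'$ and to the at most two sign vectors in $\omega_j$. Outside an event of probability $e^{-N/2}+3e^{-3(t+\sigma)}$, we obtain
$$\|P_{U_j}h_j\|^2\le C(t+\sigma)(1+\lambda^2N/M)\le C\kappa\log D\le\tfrac12\log L .$$
Here we used (4.3), the bound $t+\sigma\le2\kappa\log M$, and the smallness of $\kappa$. Summing (4.7), and using $L\ge M^3$ and $e^{-\sigma}\ge1/M$, gives
$$\rho_t\le(t+1)(C/L+e^{-M/2})+3te^{-3(t+\sigma)}\le\tfrac12e^{-\sigma}.$$

Now consider the event that, for some $b$, the final list contains the whole $b$-th copy of $I_t$, and $h_t$ lies in the span of the $d$ group sums of its columns. This event is determined by $(\mathcal D,\mathcal T_t)$, since the listed columns have been read. Under $\mathbb P_{t+1}$ it occurs whenever the method succeeds. Under $\mathbb P_t$ it has probability zero, because the cells of $I_t$ are Gaussian and independent of $h_t\ne0$, and $d<N$. Thus the method succeeds on $(\widetilde\Phi,c)$ with probability at most $\rho_t$.

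Finally, given a standard Gaussian matrix $\Phi$, draw $c$ from its conditional law given $\widetilde\Phi=\Phi$. This rule does not depend on the method. By Lemma 4.3 the resulting pair is within total variation distance $2M^{-4}$ of $(\widetilde\Phi,c)$. The success probability is therefore at most $\frac12e^{-\sigma}+2M^{-4}\le e^{-\sigma}$. ∎

**Proof of Corollary 3.3.** Since $2M\le K$, the runs in Theorem 3.2 respect the limits on a $t$-pass method. Part (a) follows from Theorem 3.1 with $\sigma=1$ and from Theorem 3.2(a), using $Q\ge t$.

For (b), the least $t$ with $t^{2t-1}\ge M$ has the stated asymptotic size. It satisfies $Q\le t$, so it is feasible by Theorem 3.2(a). Conversely, fix $0<\epsilon<1/2$ and let $t=\lfloor(\frac12-\epsilon)\log M/\log\log M\rfloor$. Then $Q\ge(\log M)^{1/(1-2\epsilon)}$, so $Q/t\to\infty$. Hence (3.1) holds with $\sigma=1$ for large $M$, and neither $t$ nor any smaller number of passes is feasible. ∎

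**Remark.**

- The exponents $100$ and $1/40$ have not been optimized. We prove no lower bound when $D$ is close to $M$.
- Theorem 3.1 concerns a matrix that is accessible only through products, and it does not extend as stated to Fourier matrices. There a few columns can reveal the sampling points, and hence the entire matrix. We leave open whether the exponent in Theorem 3.2(b) is sharp for stagewise thresholding when $t\ge2$.

## 5 Proof of Lemma 4.4

Each adjoint query $u$ yields the exact equation $\langle(Z^h)^*u,v\rangle=\langle u,h\rangle$. For fixed $v$, the two laws of the transcript may therefore be mutually singular. We first smooth this equation, and then use the continuous distribution of $a$ to obtain bounds independent of the smoothing.

**Two reductions.** For $0<\tau\le1$, let $Z^{h,\tau}$ have, given $v$, the law of $Z$ conditioned on $Zv+\tau\xi=h$. Here $\xi$ is an independent standard Gaussian vector. Then $Z^{h,\tau}\to Z^h$ in distribution as $\tau\to0$.

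It suffices to prove the lemma for $Z^{h,\tau}$, with $C$ independent of $\tau$. Indeed, if the query rules are continuous, then the transcripts converge in distribution, and total variation is lower semicontinuous under this convergence. By the theorems of Lusin and Tietze, Borel rules can be replaced by continuous rules that give the same run, with probability arbitrarily close to one, on both $Z$ and $Z^h$.

Next, modify the procedure so that it submits only zero vectors as soon as an adjoint query would cause $\|P_Uh\|^2>\frac12\log L$. The distance for the original procedure is at most the distance for the modified one plus the probability that this happens on $Z$. We may therefore assume that always
$$\|P_Uh\|^2\le\tfrac12\log L, \tag{5.1}$$
and we must prove the bound $C/L$. By Gram–Schmidt, we may also assume that the non-zero forward queries are orthonormal.

**Likelihood ratios.** Expectations below refer to the run on $Z$. At a given time, let $U$ and $V$ be the spans of the adjoint and forward queries made so far. Induction on the number of queries shows that, given the transcript,
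$$Z=P_UZ+P_U^\perp ZP_V+P_U^\perp Z'P_V^\perp \tag{5.2}$$
in distribution. The first two terms are known, and $Z'$ is an independent standard Gaussian matrix.

Fix $v=J_ba$ and $v'=J_{b'}a'$ with $a,a'$ in the support of $\pi$. Let $W$ be the matrix $(v)$ or $(v,v')$, and correspondingly let $H=(h)$ or $(h,h)$. Put $\Omega=W^*W+\tau^2I$. Write $\varphi_\Omega$ for the density of a matrix with independent $\mathcal N(0,\Omega)$ rows, in orthonormal coordinates on $U$ or $U^\perp$ as appropriate.

Condition $Z$ on $ZW+\tau\Xi=H$, with $\Xi$ an independent standard Gaussian matrix. By (5.2) and Bayes' formula, the transcript then has the following density with respect to its unconditioned law:
$$\ell_W=\frac{\varphi_{\tau^2I}\big(P_U(H-ZW)\big)}{\varphi_\Omega(P_UH)}\cdot\frac{\varphi_{\Omega-W^*P_VW}\big(P_U^\perp(H-ZP_VW)\big)}{\varphi_\Omega(P_U^\perp H)}. \tag{5.3}$$
In particular $\mathbb E\ell_W=1$.

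The *innovation* of a forward query $z$ is $P_U^\perp Zz$, with $U$ taken at the time of that query. Call $b$ *good* at a given time if $\|P_VJ_b\|\le L^{-10}$ and all innovations so far have norm at most $L^2$. The second condition implies $\|P_U^\perp ZP_V\|\le L^3$.

Suppose that $b$ and $b'$ are good. Put
$$A=P_U^\perp H\Omega^{-1/2},\qquad B=P_VW\Omega^{-1/2}.$$
Since $\langle v,v'\rangle\ge0$, the all-ones vector is an eigenvector of $\Omega$ with eigenvalue at least 1. Hence $\|A\|_F\le2L$.

We also have $\|B\|_F\le2L^{-10}$. For $b\ne b'$ this follows from $\Omega=(1+\tau^2)I$. For $b=b'$, or for a single column, it follows because $W\Omega^{-1/2}$ is a contraction into the range of $J_b$.

The logarithm of the second factor in (5.3) equals
$$-\frac{\dim U^\perp}2\log\det(I-B^*B)+\frac12\|A\|_F^2-\frac12\big\|(A-P_U^\perp ZB)(I-B^*B)^{-1/2}\big\|_F^2 .$$
Since $N\le L$ and $\|P_U^\perp ZB\|_F\le2L^{-7}$, its absolute value is at most $CL^{-6}$.

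The numerator of the first factor in (5.3) is a product over the columns of $W$. Thus, when $b$ and $b'$ are good,
$$\ell_v\,\ell_{v'}\le(1+CL^{-6})\,\chi\,\ell_{(v,v')},\qquad\chi=\frac{\varphi_\Omega\big(P_U(h,h)\big)}{\varphi_{1+\tau^2}(P_Uh)^2}. \tag{5.4}$$
If $b\ne b'$, then $\chi=1$. If $b=b'$, then $\dim U\le t$ and (5.1) give
$$\chi\le(1-\langle a,a'\rangle^2)^{-t/2}\sqrt L .$$

**Second moments.** Define, at any given time,
$$Y_b=\mathbf 1_{\{b\text{ good}\}}\int\ell_{J_ba}\,\pi(da).$$
For $a'$ uniform on the sphere of $\mathbb R^d$, the variable $\langle a,a'\rangle$ has density at most $\sqrt d\,(1-x^2)^{(d-3)/2}$ on $[-1,1]$. Since $d-3=t$ and $\pi$ has density at most $C^d$,
$$\iint(1-\langle a,a'\rangle^2)^{-t/2}\,\pi(da)\,\pi(da')\le2\sqrt d\,C^d .$$
Take expectations in (5.4) and use $\mathbb E\ell_{(v,v')}=1$. At every time we obtain
$$\mathbb E\,Y_bY_{b'}\le1+CL^{-6}\quad(b\ne b'),\qquad\mathbb EY_b^2\le C^t\sqrt L\le L. \tag{5.5}$$

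**First moments.** The number $\mathbb EY_b$ is the probability that $b$ is good in the run on $Z^{h,\tau}$, given that $b$ is the chosen index. A good index can cease to be good only at a forward query $z$, and in one of two ways.

- *The query makes $\|P_VJ_b\|$ exceed $L^{-10}$.* This event, say $\mathcal B_b$, is determined before the answer is given. With $Y_b$ taken just before the query, the probability in question is
$$\mathbb E[Y_b\mathbf 1_{\mathcal B_b}]\le(L\,\mathbb P(\mathcal B_b))^{1/2},$$
by (5.5). Since $\sum_b\|P_VJ_b\|_F^2\le\dim V\le L$, at most $L^{21}$ of the events $\mathcal B_b$ occur at once. The average of the bound over $b$ is therefore at most $(L^{22}/n)^{1/2}\le L^{-3}$.

- *The overlap remains at most $L^{-10}$, but the innovation has norm greater than $L^2$.* By (5.2), given $v$ and the preceding transcript, the innovation is Gaussian with covariance at most $I$ and mean
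$$\frac{\langle z,v\rangle}{1+\tau^2-\|P_Vv\|^2}\,P_U^\perp(h-ZP_Vv).$$
Here $V$ is the span before the query. The mean has norm at most 1, so Markov's inequality bounds the probability by $(N+1)/L^4\le2L^{-3}$.

Let $Y=\frac1n\sum_bY_b$ at the end of the run. Summing over at most $L$ queries gives $\mathbb EY\ge1-3L^{-2}$. By (5.5), $\mathbb EY^2\le1+CL^{-6}+L/n$. Hence
$$\mathbb E(1-Y)^2\le CL^{-2}.$$

The density $\ell$ of the transcript on $Z^{h,\tau}$ with respect to the transcript on $Z$ satisfies $\ell\ge Y$. The total variation distance is therefore
$$\mathbb E(1-\ell)_+\le\mathbb E|1-Y|\le C/L .$$
This proves Lemma 4.4. ∎
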